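# SHARP STEP COMPLEXITY OF GAUSSIAN FLOW MATCHING FOR EVERY SOLVER ON A UNIFORM GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward Euler on a uniform grid needs $\Theta(\sqrt\kappa/\varepsilon)$ steps to reproduce a Gaussian direction of variance $1/\kappa$ to relative accuracy $\varepsilon$. How much of this cost can another solver remove without changing the grid? We answer the question for exact velocity fields and Gaussian data with covariance spectrum in $[1/\kappa,\Lambda]$. The error is the largest relative Wasserstein error of an eigendirection marginal, in the worst case over covariances and dimensions. For any prescribed evaluation times, an explicit Blaschke product determines the best error of all solvers, including adaptive, randomised and nonlinear ones, to within one velocity call. On a uniform grid with a fixed number of calls per step, and for fixed $\Lambda$, the optimal number of calls is $(1+o(1))\,\tau(\varepsilon)\sqrt\kappa/\log\kappa$ as $\kappa\to\infty$, uniformly in $\varepsilon\le 1/2$. Here $\tau$ is the inverse of an elementary function, and $\tau(\varepsilon)\sim\frac12\log(1/\varepsilon)$ as $\varepsilon\to0$. A linear sampler driven by two noise vectors attains this count. When $\kappa\to\infty$ and $\varepsilon\to0$, the best linear ODE solver with fixed scalar coefficients needs twice as many calls.

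## 1 INTRODUCTION

Flow-matching samplers commonly evaluate the velocity at equally spaced times. On anisotropic data this is expensive, because a direction of variance $1/\kappa$ is formed during a final time interval of length about $\kappa^{-1/2}$. Anonymous (2027, Thm. 4.3) quantify the effect for Gaussian data: forward Euler needs about $\frac\pi8\sqrt\kappa/\varepsilon$ steps. They point out that this rate concerns one integrator and does not cover other solvers. A higher-order, multistep or stochastic method might extract much more from the same evaluation times. We therefore ask: *what is the least cost that any solver can achieve on the grid it is given?*

The answer is that **a better solver can replace $1/\varepsilon$ by $\log(1/\varepsilon)$ and can divide $\sqrt\kappa$ by $\log\kappa$, and no solver can gain more.** The gain in $\kappa$ comes from a harmonic sum. A call at time $t\gg\kappa^{-1/2}$ contributes about $1/(t\sqrt\kappa)$ to the accuracy exponent of the stiffest direction. Calls outside the boundary layer are thus weak individually, but on a uniform grid they accumulate a logarithm.

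We make three contributions. All concern exact Gaussian velocity fields and the minimax error of Sec. 3. The lower bounds for nonlinear solvers require large dimension.

- **C1 (Any grid, any solver).** For every multiset of evaluation times, the minimax error lies between the maxima of two explicit products that differ by one call (Thm. 4.1).
- **C2 (The uniform grid).** For a fixed upper spectral bound and fixed stage offsets, we find the optimal number of calls with its leading constant, uniformly in $\varepsilon\le1/2$ (Thm. 4.2). We also find its order on power-law grids (Cor. 4.3).
- **C3 (The value of a second noise vector).** The sampler that attains these bounds is linear and uses two Gaussian vectors (Prop. 5.1). On the uniform grid, linear solvers that use one vector need twice as many calls as $\kappa\to\infty$ and $\varepsilon\to0$ (Thm. 5.2).

Table 1: Velocity calls on a uniform grid, to leading order as $\kappa\to\infty$ and $\varepsilon\to0$ with $\Lambda$ fixed.

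| solver | calls | source |
|---|---|---|
| forward Euler (stiffest direction) | $\frac{\pi}{8}\sqrt\kappa/\varepsilon$ | Anonymous (2027) |
| best linear ODE solver | $\sqrt\kappa\,\log(1/\varepsilon)/\log\kappa$ | Thm. 5.2 |
| best of all solvers | $\sqrt\kappa\,\log(1/\varepsilon)/(2\log\kappa)$ | Thm. 4.2 |

## 2 RELATED WORK

**Particular solvers on Gaussian data.** Besides the Euler theorem, Anonymous (2027) give a propagator that is exact on any grid when the covariance is known. Our solvers see only the velocity. Levy & Elad (2026) show that the midpoint rule has third-order amplitude error on the linear interpolant, and they calibrate an exact schedule to a known spectrum. Hurault et al. (2026) and Claustre et al. (2026) study how the schedule affects Euler-type errors. These works fix the update rule, whereas we optimise over it.

**Freely chosen evaluation times.** Liu (2026) observes that a Gaussian score query is a shifted linear solve and obtains samplers with logarithmic dependence on $\kappa$. One of them already uses independent noise vectors and a sum of squared resolvents. The closest work is Becker et al. (2026). They use Zolotarev approximation to prove that $\Theta(\log\kappa\,\log(\sqrt n/\varepsilon))$ queries are optimal in total variation among linear algorithms with fixed coefficients and one noise vector. Their times are design variables, so their lower bound is logarithmic in $\kappa$ and does not detect the cost of a uniform grid. We treat each prescribed grid separately and allow arbitrary solvers.

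**Lower bounds for adaptive algorithms.** Chewi et al. (2024) reduce adaptive matrix–vector algorithms to block Krylov methods. OpenAI (2026) and Zhou & Suzuki (2026) reveal a random rotation gradually and then apply a Chebyshev test to the resulting Krylov space. Lemma A.2 adapts that device to shifted solves. Their oracle is the unsmoothed score, for which the relevant approximants are polynomials.

**Approximation with prescribed poles.** Chebyshev rational functions and their alternation property are classical; see Borwein et al. (1994). Beckermann & Reichel (2009) bound the approximation error of Markov functions through Blaschke products, and the proof of Thm. 5.2 follows that approach. Eremenko & Yuditskii (2007) and Peherstorfer & Yuditskii (2006) solve related problems for the sign function. Shifting an equioscillating function until it is nonnegative and then factoring it goes back to filter design (Herrmann & Schüssler, 1970). We add the solution of the variance problem to within one call, its optimality among all solvers, and its sharp evaluation on uniform grids.

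## 3 PRELIMINARIES

Fix $\Lambda\ge1$, let $\kappa>1$, and put $\mathcal I=[1/\kappa,\Lambda]$. The data law is $\mathcal N(0,\Sigma)$ on $\mathbb R^n$ with $\operatorname{spec}\Sigma\subset\mathcal I$. The source is $\mathcal N(0,I)$, and the interpolant is $z_t=(1-t)x_{\rm data}+t\,x_{\rm source}$. With $\sigma=t/(1-t)$, the velocity is

$$u_\Sigma(z,t)=\big(tI-(1-t)\Sigma\big)\big((1-t)^2\Sigma+t^2I\big)^{-1}z=\sigma(1+\sigma)^2(\Sigma+\sigma^2I)^{-1}z-(1+\sigma)z. \tag{1}$$

A call at $t\in(0,1)$ is therefore equivalent to applying $(\Sigma+\sigma^2I)^{-1}$. Calls at $t=0$ and $t=1$ return $-z$ and $z$ and carry no information. Centring costs at most one call, because data with mean $\mu$ have $u(z,1)=z-\mu$.

**Solvers.** A *grid* is a multiset $T=\{t_1\le\dots\le t_m\}\subset(0,1)$. We write $T^-$ for $T$ with $t_m$ removed once. A *solver on $T$* is any measurable randomised procedure that makes at most one call per entry of $T$ and returns $X\in\mathbb R^n$. It may choose the query points and the order of the calls adaptively. It knows $T,\kappa,\Lambda$ and $n$, but not $\Sigma$.

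**Error.** The error of a solver is

$$\sup_{\Sigma}\ \sup_{\Sigma v=\lambda v,\ |v|=1}\ \lambda^{-1/2}\,W_2\big(\operatorname{Law}\langle v,X\rangle,\ \mathcal N(0,\lambda)\big). \tag{2}$$

Let $E_n(T)$ be its infimum over solvers, and let $E(T)=\sup_nE_n(T)$. If $X=r(\Sigma)g$ with $g\sim\mathcal N(0,I)$, then (2) equals $\max_{\mathcal I}\big||r(\lambda)|/\sqrt\lambda-1\big|$. At $\lambda=1/\kappa$ this is the relative amplitude error in the Euler theorem.

**The product of a grid.** Put $\sigma_j=t_j/(1-t_j)$ and $q(\lambda)=\prod_j(\lambda+\sigma_j^2)$, and define

$$Y=\sqrt{\kappa\Lambda},\qquad y_j=\sqrt{\frac{1+\kappa\sigma_j^2}{1+\sigma_j^2/\Lambda}}\in(1,Y),\qquad b_j(y)=\frac{y_j-y}{y_j+y},\qquad b_0(y)=\frac{y-1}{y+1}.$$

Finally, let

$$B=\prod_{j=1}^m b_j,\qquad F=b_0B^2,\qquad \beta(T)=\max_{1\le y\le Y}F(y). \tag{3}$$

## 4 STEP COMPLEXITY ON A PRESCRIBED GRID

**Theorem 4.1 (Any grid, any solver).** *For every nonempty grid,*

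$$\beta(T)\le E(T)\le\beta(T^-).$$

*The upper bound holds in every dimension. For every grid and every $n\ge2m+2$,*

$$E_n(T)\ge\beta(T)-2\gamma_n,\qquad \gamma_n=\frac{\sqrt{m+1}+\sqrt{2\log(2n)}}{\sqrt{\lfloor n/(2m+2)\rfloor}}.$$

*This lower bound uses only rotations of one covariance, whose extreme eigenvalues are $1/\kappa$ and $\Lambda$. It remains true if the solver is told that spectrum.*

Tag: proven (App. A.2 and A.3).

The reason for (3) is a sign constraint. In high dimension, the variance that a solver produces in a direction of eigenvalue $\lambda$ is essentially $V(\lambda)=p(\lambda)/q(\lambda)^2$, where $p$ is a sum of squares. Accuracy requires $V(\lambda)\approx\lambda$ on $\mathcal I$. But $V\ge0$ also on the negative axis, where $\lambda<0$. The product $F$ measures how fast a function with these poles can pass from one behaviour to the other.

A *uniform grid with $s$ calls per step* has fixed offsets $c_1,\dots,c_s\in[0,1]$, with repetitions allowed, and is the multiset

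$$T_K=\{(j+c_i)/K:\ 0\le j<K,\ 1\le i\le s\}\cap(0,1).$$

We count $N=sK$ calls. This covers the evaluation times of Euler, Heun, midpoint, classical Runge–Kutta and multistep methods. Let $N^*(\varepsilon)$ be the least $N$ with $E(T_K)\le\varepsilon$.

Define $\tau(\varepsilon)>0$ by $G(\tau(\varepsilon))=\log(1/\varepsilon)$, where

$$G(\tau)=2\sqrt{\tau(\tau+1)}+2\log\big(\sqrt\tau+\sqrt{\tau+1}\big). \tag{4}$$

**Theorem 4.2 (Uniform grid).** *Fix $\Lambda$ and the offsets. For all sufficiently large $\kappa$, uniformly in $0<\varepsilon\le1/2$,*

$$N^*(\varepsilon)=\tau(\varepsilon)\,\frac{\sqrt\kappa}{\log\kappa}\left(1+O\Big(\frac{\log\log\kappa}{\log\kappa}\Big)\right). \tag{5}$$

*In particular, $N^*(\varepsilon)=\Theta\big(\sqrt\kappa\,\log(1/\varepsilon)/\log\kappa\big)$.*

Tag: proven (App. A.4).

One has $\tau(.05)\approx.485$, and $\tau(\varepsilon)=\frac12\log\frac1\varepsilon-\frac12\log\log\frac1\varepsilon+O(1)$ as $\varepsilon\to0$. The leading term in (5) depends on neither $s$ nor the offsets.

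The improvement over Euler is already large at finite $\kappa$. For the Energy dataset, Anonymous (2027, Table 4) report $\kappa=4.59\times10^7$ and 51,859 Euler steps at $\varepsilon=.05$. On the Gaussian reference problem, Thm. 4.1 certifies that accuracy in every direction using the Euler nodes of a uniform grid with **320** steps (App. A.7).

Uniform spacing is the transition point within the family of power-law grids.

**Corollary 4.3 (Power-law grids).** *Fix $\Lambda$ and $\nu>0$ with $\nu\ne1$. Let $T=\{(j/K)^\nu:1\le j<K\}$. For sufficiently large $\kappa$ and all $0<\varepsilon\le1/4$, the least $K$ with $E(T)\le\varepsilon$ is*

$$\Theta\big(\sqrt\kappa\,\log(1/\varepsilon)\big)\quad\text{if }\nu<1,\qquad\qquad \Theta\big(\kappa^{1/(2\nu)}\log(1/\varepsilon)\big)\quad\text{if }\nu>1.$$

Tag: proven (App. A.5).

## 5 A TWO-NOISE SAMPLER

We now give the solver behind the upper bounds. The substitution

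$$\lambda=\Lambda\,\frac{1-y^2}{Y^2-y^2} \tag{6}$$

turns even rational functions of $y$ into rational functions of $\lambda$. Put $J(x)=\frac12(x+1/x)$ and $A=b_0\prod_{j=1}^{m-1}b_j^2$, and let

$$\beta^+=\max\Big\{\max_{1\le y\le y_m}A(y)b_m(y),\ F(Y)\Big\}\le\beta(T^-).$$

Choose $\theta\in(0,1]$ so that

$$R=\frac{\theta\,J(Ab_m^2)+(1-\theta)\,J(Ab_m)}{J(\beta^+)} \tag{7}$$

equals $1$ at $y=Y$. Set $V(\lambda)=\big(1+(\beta^+)^2\big)\,\lambda\,(1-R)$.

**Proposition 5.1 (Construction).** *For every nonempty grid, such a $\theta$ exists, and $V=(p_1^2+p_2^2)/q^2$ for real polynomials $p_1,p_2$ of degree at most $m$. For independent standard Gaussian vectors $g_1,g_2$, the vector*

$$X=q(\Sigma)^{-1}\big(p_1(\Sigma)g_1+p_2(\Sigma)g_2\big)$$

*can be computed with one call at each of $t_m,\dots,t_1$, in this order. It is a centred Gaussian with covariance $V(\Sigma)$, and*

$$(1-\beta^+)^2\,\Sigma\preceq V(\Sigma)\preceq(1+\beta^+)^2\,\Sigma .$$

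Tag: proven (App. A.3).

The coefficients depend only on $T,\kappa$ and $\Lambda$. The sampler controls the whole covariance, although the lower bound needs only the marginals in (2).

The second noise vector changes the leading constant. Call a solver a *linear ODE solver* if it starts from one standard Gaussian vector and forms every query and its output as a linear combination of that vector and earlier answers, with fixed scalar coefficients. This class contains explicit Runge–Kutta methods, multistep methods and exponential integrators with scalar coefficients. Let $N^{\rm lin}(\varepsilon)$ be the analogue of $N^*(\varepsilon)$ for this class.

**Theorem 5.2 (One noise vector costs twice as much).** *Fix $\Lambda$ and the offsets. For all sufficiently large $\kappa$ and sufficiently small $\varepsilon$, with thresholds independent of each other,*

$$N^{\rm lin}(\varepsilon)=\frac{\sqrt\kappa\,\log(1/\varepsilon)}{\log\kappa}\left(1+O\Big(\frac{\log\log\kappa}{\log\kappa}+\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)\right).$$

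*Hence $N^{\rm lin}/N^*\to2$ as $\kappa\to\infty$ and $\varepsilon\to0$, at any relative rate.*

Tag: proven (App. A.6).

## 6 LIMITATIONS

**Scope.** The data are Gaussian, and both the field and the arithmetic are exact. We do not analyse how the sampler responds to errors in a learned field. The evaluation times are fixed in advance, and the lower bounds are minimax over covariances; a solver that knows $\Sigma$ needs no calls. For nonlinear solvers, the lower bound is within a constant factor of $\beta(T)$ once $n\gtrsim m(m+\log n)/\beta(T)^2$. Some restriction of this kind is necessary, since $n$ calls determine $\Sigma$.

**Open.** We do not close the gap between $\beta$ and $\beta^+$. We also do not determine the leading constant for linear ODE solvers at fixed $\varepsilon$.

## 7 CONCLUSION

For exact Gaussian fields, the factor $1/\varepsilon$ in the Euler theorem belongs to the integrator, while all but a logarithm of the factor $\sqrt\kappa$ belongs to the uniform grid. A single product over the evaluation times measures what any prescribed grid can achieve, and a linear sampler with two noise vectors attains it to within one call.

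## REFERENCES

Anonymous. Construct-first flow matching for few-pass time-series generation. Submission to ICLR, 2027.

C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, and P. A. Parrilo. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.

B. Beckermann and L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.*, 47, 2009.

P. Borwein, T. Erdélyi, and J. Zhang. Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces. *J. London Math. Soc.*, 50, 1994.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024. arXiv:2304.02599.

A. Claustre, H. Negrel, C. Boyer, K. Nadjahi, and E. Vanden-Eijnden. Gaussian flow-matching schedules: Implications for sampling and training. arXiv:2609.25839, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

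A. Eremenko and P. Yuditskii. Uniform approximation of sgn(x) by polynomials and entire functions. *J. Anal. Math.*, 101, 2007.

O. Herrmann and W. Schüssler. Design of nonrecursive digital filters with minimum phase. *Electronics Letters*, 6, 1970.

S. Hurault, T. Moreau, and G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

R. Levy and M. Elad. Correcting CondOT: Exact finite-step sampling in Gaussian flow matching. arXiv:2609.39488, 2026.

J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

F. Peherstorfer and P. Yuditskii. Uniform approximation of sgn(x) by rational functions with prescribed poles. arXiv:math/0608253, 2006.

H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

## A PROOFS

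### A.1 CHEBYSHEV RATIONAL FUNCTIONS

The substitution (6) has the following correspondences, and it sends $y_j$ to $-\sigma_j^2$.

| $y$ | $i\mathbb R\cup\{\infty\}$ | $(0,1)$ | $[1,Y)$ | $Y$ | $(Y,\infty)$ |
|---|---|---|---|---|---|
| $\lambda$ | $\mathcal I$ | $(0,1/\kappa)$ | $(-\infty,0]$ | $\infty$ | $(\Lambda,\infty)$ |

Let $\Psi$ be a product of factors from $b_0,\dots,b_m$. Then $\Psi(-y)=1/\Psi(y)$, so $J(\Psi)$ is even in $y$ and is a rational function of $\lambda$. Each factor $b_j$ with $j\ge1$ contributes one pole at $-\sigma_j^2$, the factor $b_0$ contributes one at $0$, and there are no other poles. On the imaginary axis $|\Psi|=1$, so $|J(\Psi)|\le1$ on $\mathcal I$.

In particular, $J(F)=P/(\lambda q^2)$ with $\deg P\le2m+1$. As $y$ runs from $0$ to $i\infty$, the argument of each factor decreases by $\pi$, and $F(0)=-1$. Thus there are points

$$1/\kappa=\lambda_1<\dots<\lambda_{2m+2}=\Lambda$$

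at which $J(F)$ takes the values $\pm1$ alternately.

Let $\mathcal V$ be the convex cone of functions $p/q^2$ with $\deg p\le2m$ and $p\ge0$ on $\mathbb R$.

**Lemma A.1.** *Let $V\in\mathcal V$ and $0<a_-<a_+$. If $a_-^2\le V(\lambda_i)/\lambda_i\le a_+^2$ for all $i$, then $\beta(T)\le(a_+-a_-)/(a_++a_-)$.*

*Proof.* Put $M=(a_+^2+a_-^2)/2$ and $\Delta=(a_+^2-a_-^2)/2$. Write $M-V/\lambda=Q/(\lambda q^2)$ with $\deg Q\le2m+1$. The hypothesis gives $|Q(\lambda_i)|\le\Delta|P(\lambda_i)|$.

Let $L_i$ be the Lagrange basis at the points $\lambda_i$. For $\lambda<0$, both $L_i(\lambda)$ and $P(\lambda_i)$ alternate in sign with $i$. Therefore

$$|Q(\lambda)|\le\Delta\sum_i|P(\lambda_i)L_i(\lambda)|=\Delta|P(\lambda)|.$$

Away from the poles, $V/\lambda\le0$ for $\lambda<0$, so $M\le M-V/\lambda\le\Delta|J(F)|$. On $[1,Y]$ we have $0\le F<1$. The function $J$ decreases on $(0,1)$, and $M/\Delta=J\big((a_+-a_-)/(a_++a_-)\big)$. The claim follows, using continuity of $F$ at the excluded points. ∎

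### A.2 THEOREM 4.1 (LOWER BOUND)

To *symmetrise* a solver, draw a Haar orthogonal matrix $U$, run the solver on $U^\top\Sigma U$, and multiply its output by $U$. The required calls are available because $u_{U^\top\Sigma U}(z,t)=U^\top u_\Sigma(Uz,t)$. Symmetrisation does not increase (2), since $W_2^2$ is convex under mixtures.

**Lemma A.2.** *For a fixed $\Sigma$, the output of a symmetrised solver can be realised as*

$$X=\sum_{k=1}^{m+1}r_k(\Sigma)\,g_k,\qquad r_k=p_k/q,\quad\deg p_k\le m,$$

*where the $g_k$ are independent standard Gaussian vectors. The real coefficients of the $p_k$ are random and may depend on all the $g_k$.*

*Proof.* Pad the run so that it makes all $m$ calls. We reveal $U$ only where it is needed. At each stage it is known on a subspace $S$, with image $W=US$. Conditionally on the past, its restriction to $S^\perp$ is a uniform isometry onto $W^\perp$. Initially $S=W=\{0\}$.

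Whenever the solver names a vector $z$, as a query or as its output, draw a new $g_k$. If the component $z_\perp$ of $z$ orthogonal to $S$ is nonzero, define $Uz_\perp/|z_\perp|$ to be the normalised projection of $g_k$ on $W^\perp$. This has the required uniform law. The remaining information in $g_k$ is independent of that direction. Enlarge $S$ and $W$ accordingly.

For a query at $t_j$, next compute $x=(\Sigma+\sigma_j^2I)^{-1}Uz$. If its component $x_\perp$ orthogonal to $W$ is nonzero, define $U^\top x_\perp/|x_\perp|$ to be a fresh uniform unit vector of $S^\perp$, and enlarge $S$ and $W$ again. Now $U^\top x$ is known, and by (1) so is the answer. Both operations preserve the conditional law of $U$.

Let $q_D$ be the product of $\lambda+\sigma_j^2$ over the set $D$ of calls made so far. By induction, every vector of $W$ has the form $\sum_k(p_k/q_D)(\Sigma)g_k$ with $\deg p_k\le|D|$. Indeed, a new $g_k$ has $p_k=q_D$, and a new solve multiplies the denominator by one factor. The output lies in the final $W$, and $m+1$ vectors $g_k$ have been drawn. ∎

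Take a symmetrised solver with error $\varepsilon$, and write $\gamma=\gamma_n$. We may assume $\varepsilon+\gamma<1$, since otherwise $\varepsilon\ge\beta-2\gamma$ already.

Let $d=\lfloor n/(2m+2)\rfloor$. Choose $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_{2m+2}$, multiplicities $n_i\ge d$ and spectral projections $\Pi_i$. With $\Gamma=[g_1,\dots,g_{m+1}]$ and $\mathbf r=(r_k)_k$, Lemma A.2 gives $\Pi_iX=\Pi_i\Gamma\,\mathbf r(\lambda_i)$.

We use the following bound (Davidson & Szarek, 2001, Thm. II.13). For $a\ge b$, all singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+x$ of $\sqrt a$, except with probability at most $2e^{-x^2/2}$. Taking $x=\sqrt{2\log(2n)}$ and a union bound gives an event $\Omega$ with $\mathbb P(\Omega^c)\le1/d$ on which

$$(1-\gamma)|\mathbf r(\lambda_i)|\le|\Pi_iX|/\sqrt{n_i}\le(1+\gamma)|\mathbf r(\lambda_i)|\qquad\text{for all }i. \tag{8}$$

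The singular-value bound holds for all coefficient vectors at once, so their dependence on $\Gamma$ is harmless.

For a unit eigenvector $v$ with eigenvalue $\lambda_i$, extend the probability space by a standard normal $Z$ with $\|\langle v,X\rangle/\sqrt{\lambda_i}-Z\|_2\le\varepsilon$. By Cauchy–Schwarz, $\mathbb E[Z^21_{\Omega^c}]\le\sqrt{3/d}\le\gamma$. Hence $1-\gamma\le\|Z1_\Omega\|_2\le1$. Apply the triangle inequality, square, and average over an orthonormal basis of the eigenspace:

$$(1-\varepsilon-\gamma)^2\le\frac{\mathbb E[|\Pi_iX|^21_\Omega]}{n_i\lambda_i}\le(1+\varepsilon)^2. \tag{9}$$

Define $V(\lambda)=\mathbb E[|\mathbf r(\lambda)|^21_\Omega]$. By (8) and (9) it is finite at all $2m+2$ points $\lambda_i$. Interpolation then shows that the coefficients of its numerator are integrable, so $V\in\mathcal V$. Lemma A.1 applies with

$$a_-=\frac{1-\varepsilon-\gamma}{1+\gamma},\qquad a_+=\frac{1+\varepsilon}{1-\gamma}.$$

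With $\phi(x)=(1-x)/(1+x)$, it gives

$$\phi(\beta)\ge a_-/a_+\ge\phi(\varepsilon+\gamma)\,\phi(\gamma)\ge\phi(\varepsilon+2\gamma).$$

Since $\phi$ is decreasing, $\varepsilon\ge\beta-2\gamma$. Only rotations of $\Sigma$ were used. Letting $n\to\infty$ gives $E(T)\ge\beta(T)$. ∎

### A.3 PROPOSITION 5.1 AND THEOREM 4.1 (UPPER BOUND)

Put $\delta=1/J(\beta^+)\in(0,1)$. At $y=Y$ we have $A>0$ and $b_m<0$. So (7) is negative there for $\theta=0$, and equals $\delta J(F(Y))\ge1$ for $\theta=1$. The required $\theta$ therefore exists.

We compare $R$ with $1$ on each part of the real $\lambda$-axis, away from its poles.

- On $\mathcal I$, App. A.1 gives $|R|\le\delta<1$.
- For $0<y<1$, we have $A<0<b_m$, so $R<0$.
- For $1<y<y_m$, we have $0<Ab_m^2\le Ab_m\le\beta^+$, so $R\ge1$.
- For $y>y_m$, write $A|b_m|=e^{-\alpha}$ and $|b_m|=e^{-\alpha'}$. Both $\alpha$ and $\alpha'$ are positive and decreasing in $y$, and
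$$R=\delta\cosh\alpha\,\big[\theta(\cosh\alpha'+\tanh\alpha\,\sinh\alpha')-(1-\theta)\big].$$
Both $\cosh\alpha$ and the bracket decrease in $y$, and $R=1$ at $Y$. Thus $R\ge1$ on $(y_m,Y)$ and $R\le1$ on $(Y,\infty)$.

It follows that $\lambda(1-R)\ge0$ for all real $\lambda$ other than poles. Moreover, $R$ is a polynomial of degree at most $2m+1$ divided by $\lambda q^2$, and $R=1$ at $\lambda=\infty$. The leading term of $\lambda q^2(1-R)$ therefore cancels, and $V\in\mathcal V$.

On $\mathcal I$, the bound $|R|\le\delta=2\beta^+/(1+(\beta^+)^2)$ gives $(1-\beta^+)^2\le V/\lambda\le(1+\beta^+)^2$.

A nonnegative real polynomial of degree at most $2m$ equals $|p_1+ip_2|^2$ with real $p_1,p_2$ of degree at most $m$. To see this, take one root from each conjugate pair and half of the copies of each real root. Expand

$$\frac{p_k}{q}=\sum_{j=0}^m a_{kj}\prod_{i\le j}(\lambda+\sigma_i^2)^{-1},\qquad\text{and put}\quad \xi_j=a_{1j}g_1+a_{2j}g_2.$$

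Starting from $x_m=\xi_m$, compute

$$x_{j-1}=\xi_{j-1}+(\Sigma+\sigma_j^2I)^{-1}x_j,\qquad j=m,\dots,1.$$

By (1), step $j$ takes one call at $t_j$, and $x_0=X$. Its covariance is $V(\Sigma)$, so its error is at most $\beta^+\le\beta(T^-)$. ∎

### A.4 THEOREM 4.2 (UNIFORM GRID)

Write $\ell=\log\kappa$ and $\eta=(\log\ell)/\ell$. Constants $c,C>0$ may depend on $\Lambda$, the offsets, and the parameters $\tau_0,C_0$ below. They do not depend on $\kappa$, $K$ or $\varepsilon$.

For any grid and any $y\ge1$,

$$-\log|b_j(y)|=2\operatorname{artanh}\min\Big(\frac y{y_j},\frac{y_j}y\Big),\qquad -\log|B(y)|\ge2H(y):=2\sum_j\min\Big(\frac y{y_j},\frac{y_j}y\Big). \tag{10}$$

In terms of time, $y_j^2=\big((1-t_j)^2+\kappa t_j^2\big)\big/\big((1-t_j)^2+t_j^2/\Lambda\big)$. The denominator lies in $[1/(1+\Lambda),1]$ and is at least $(1-t_j)^2$. Hence

$$\max(1,\sqrt\kappa\,t_j)\le y_j\le C(1+\sqrt\kappa\,t_j),\qquad \frac{\sqrt\kappa}{y_j}\ge\frac1{t_j}-1-\frac1{\kappa t_j^3}. \tag{11}$$

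Call a node *near* if $t_j<\ell/\sqrt\kappa$, and *far* otherwise. Factor $B=B_{\rm near}B_{\rm far}$ accordingly. Far nodes have $y_j\ge\ell$.

**Lemma A.3.** *Fix $\tau_0>0$ and $C_0\ge1$. Let $\tau\ge\tau_0$ and let $\kappa$ be sufficiently large.*

*(a) If $N\ge\tau\sqrt\kappa/\ell$, then for both $T_K$ and $T_K^-$,*
$$-\log|B(y)|\ge(1-C\eta)\,\tau\min(y,\ell/3)\qquad(1\le y\le Y).$$

*(b) Suppose $N\le\tau\sqrt\kappa/\ell$, $1\le y_0\le C_0$ and $\eta\le\zeta\le1$. On $[y_0,y_0+\zeta]$, the grid $T_K$ satisfies $-\log B_{\rm far}(y)\le(1+C\eta)\tau y$, and the average of $-\log|B_{\rm near}|$ is at most $C\eta\tau$.*

*Proof.* The grid consists of $s$ arithmetic progressions of spacing $1/K$.

(a) Take $x\in\{\ell,\kappa^{1/4}\}$ and $t_*=x/\sqrt\kappa$, so that $Kt_*\ge c$. Comparison with integrals gives

$$\sum_{t_j\ge t_*}\frac1{t_j}\ge N\Big(\log\frac1{t_*}-C\Big),\qquad\sum_{t_j\ge t_*}\frac1{\kappa t_j^3}\le CN.$$

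Removing the last node affects only the constant. By (11),

$$2\sum_{t_j\ge t_*}\frac1{y_j}\ge\frac N{\sqrt\kappa}\,(\ell-2\log x-C).$$

This is at least $(1-C\eta)\tau$ for $x=\ell$, and at least $\tau/3$ for $x=\kappa^{1/4}$. All nodes in the sum have $y_j\ge x$. So (10) proves the claim for $y\le\ell$ and for $\ell\le y\le\kappa^{1/4}$, respectively.

For $\kappa^{1/4}\le y\le Y$, use the nodes in $[1/2,1)$. There are at least $N/4$ of them, and each contributes at least $c\kappa^{-1/4}$ to $H$. Thus $2H\ge c\tau\kappa^{1/4}/\ell\ge\tau\ell/3$.

(b) Since the offsets are fixed, the $k$-th smallest node is at least $ck/K$. In each progression, the first term of any sum of $1/t_j$ is therefore at most $CK$, and the remaining terms are bounded by an integral.

For the far nodes this gives $2\sum1/y_j\le N(\ell+C)/\sqrt\kappa\le(1+C\eta)\tau$. For $y\le C_0+1$, each of them satisfies $-\log b_j(y)\le(1+C/\ell^2)\,2y/y_j$. The first claim follows.

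Put $C_1=2(C_0+1)$. At most $CK/\sqrt\kappa\le C\tau/\ell$ nodes have $t_j<C_1/\sqrt\kappa$. For each, $y_j\le C$, and the average of $-\log|b_j|$ is at most $C+\log(1/\zeta)\le C\log\ell$. Every other near node has $y_j\ge2y$ and contributes at most $C/(\sqrt\kappa\,t_j)$. These contributions sum to at most $CK(\log\ell)/\sqrt\kappa$. Both totals are at most $C\eta\tau$. ∎

Differentiation shows that

$$G(\tau)=\min_{y>1}\big\{2\tau y-\log b_0(y)\big\},$$

with minimiser $y_\tau=\sqrt{1+1/\tau}$, and that $G'(\tau)=2y_\tau\ge2$. Take $\tau_0=\tau(1/2)/2$ and $C_0=y_{\tau_0}$. For $\tau\ge\tau_0$ we also have $G(\tau)\le C\tau$.

*Sufficiency.* Suppose $N\ge\tau\sqrt\kappa/\ell$, and apply Lemma A.3(a) to $T_K^-$. For $y\le\ell/3$ it gives $-\log F(y)\ge G((1-C\eta)\tau)$. For $y\ge\ell/3$ it gives $-\log F(y)\ge c\tau\ell\ge G(\tau)$. By Thm. 4.1,

$$E(T_K)\le\exp\big(-G((1-C\eta)\tau)\big). \tag{12}$$

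*Necessity.* Suppose $N\le\tau\sqrt\kappa/\ell$. Apply Lemma A.3(b) with $y_0=y_\tau$ and $\zeta=\eta$. Since $b_0$ is increasing, some $y\in[y_\tau,y_\tau+\eta]$ satisfies

$$-\log F(y)\le-\log b_0(y_\tau)+2(1+C\eta)\tau(y_\tau+\eta)+C\eta\tau\le G(\tau)+C'\eta\tau.$$

Using $G'\ge2$ and Thm. 4.1,

$$E(T_K)\ge\exp\big(-G((1+C'\eta)\tau)\big). \tag{13}$$

Take $\tau=\tau(\varepsilon)/(1-C\eta)$ in (12) and $\tau=\tau(\varepsilon)/(1+2C'\eta)$ in (13). Every $N$ above the first threshold succeeds, and every $N$ below the second fails. Rounding to a multiple of $s$ is absorbed in the error term, which proves (5). Finally, $2\tau\le G(\tau)\le C\tau$ gives $\tau(\varepsilon)=\Theta(\log(1/\varepsilon))$. ∎

### A.5 COROLLARY 4.3 (POWER-LAW GRIDS)

Let $\omega=\kappa^{-1/2}$ if $\nu<1$, and $\omega=\kappa^{-1/(2\nu)}$ if $\nu>1$. Constants here depend on $\nu$ and $\Lambda$.

The average of $-\log|b_j|$ over $[2,3]$ is at most $C/y_j$. By (11),

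$$\sum_j\frac1{y_j}\le K\int_0^1\min\big(1,\ x^{-\nu}/\sqrt\kappa\big)\,dx\le CK\omega.$$

Since $b_0\ge1/3$ on $[2,3]$, Thm. 4.1 gives $\log(1/E(T))\le\log3+CK\omega$.

For the opposite bound, fix $y\in[1,Y]$ and consider $H(y)$ for $T^-$. If $\nu<1$, every term is at least $1/Y$, so $H(y)\ge(K-2)/Y$. If $\nu>1$, at least $cK(y/Y)^{1/\nu}-3\ge cK\omega-3$ nodes lie in $[y/(2Y),\,y/Y]$. By (11), each of these has $y_j$ within a constant factor of $y$. In both cases, (10) and Thm. 4.1 give $\log(1/E(T))\ge cK\omega-C$.

For $\varepsilon\le1/4$, the two bounds show that the least sufficient $K$ is $\Theta(\log(1/\varepsilon)/\omega)$. ∎

### A.6 THEOREM 5.2 (LINEAR ODE SOLVERS)

By (1) and induction, a linear ODE solver returns $r(\Sigma)g$ with $r=p/q$ and $\deg p\le m$. The recursion of App. A.3 realises every such $r$. If the error is below $1$, then $r$ has constant sign on $\mathcal I$, which we may take to be positive. The best error in the class is therefore

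$$E^{\rm lin}=\inf_{\deg p\le m}\ \max_{\mathcal I}\big|r(\lambda)/\sqrt\lambda-1\big|.$$

Put $\tau=N\ell/\sqrt\kappa$. We show that, for a sufficiently large constant $\tau_1$ and all $\tau\ge\tau_1$,

$$c\,\tau^{-3/2}e^{-(1+C\eta)\tau}\le E^{\rm lin}\le2e^{-(1-C\eta)\tau}. \tag{14}$$

For $\tau<\tau_1$, (13) bounds $E^{\rm lin}\ge E(T_K)$ below by a positive constant. So for small $\varepsilon$ the theorem follows by inverting (14).

*Upper bound.* Let $\chi=J(B)$, regarded as a function of $\lambda$. It is a polynomial of degree at most $m$ divided by $q$. Define

$$r(\lambda)=\frac{2\lambda}\pi\int_0^\infty\Big(1-\frac{\chi(\lambda)}{\chi(-x^2)}\Big)\frac{dx}{\lambda+x^2}.$$

For almost every $x$, the bracket vanishes at $\lambda=-x^2$. The integrand is then a polynomial in $\lambda$ of degree at most $m-1$ divided by $q$, so $r$ is admissible.

We have $|\chi|\le1$ on $\mathcal I$ and $1/|\chi(-x^2)|\le2\max_{[1,Y]}|B|$. Also $\frac2\pi\int_0^\infty dx/(\lambda+x^2)=\lambda^{-1/2}$. The relative error of $r$ is thus at most $2\max_{[1,Y]}|B|$, and Lemma A.3(a) gives the upper bound in (14).

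*Lower bound.* Let an admissible $r$ have relative error $\varepsilon$. On the right half-plane cut along $[1,Y]$, let $f(y)$ be the principal square root of (6). Its boundary values on the two sides of the cut are $\pm i|f|$, with a constant sign on each side. We have

$$|f(y)|=\frac1{\sqrt\kappa}\sqrt{\frac{y^2-1}{1-y^2/Y^2}}\quad(1<y<Y),\qquad 0<f(iv)\le\sqrt{\frac{1+v^2}{\kappa}}\quad(v\in\mathbb R).$$

Put $h=BB_{\rm near}/(1+y)^3$. The zeros of $B$ cancel the poles of $r(\lambda(y))$ in the right half-plane, and $rh=O(|y|^{-3})$ at infinity. Hence $\int_{i\mathbb R}rh\,dy=0$.

The singularities of $f$ at the ends of the cut are integrable. Collapsing the contour onto the cut gives

$$2\Big|\int_1^Y|f|\,h\,dy\Big|=\Big|\int_{i\mathbb R}(f-r)\,h\,dy\Big|\le\frac\varepsilon{\sqrt\kappa}\int_{\mathbb R}\frac{dv}{1+v^2}.$$

Equivalently,

$$\frac{\pi\varepsilon}2\ge\Big|\int_1^Y\varphi\,B_{\rm near}^2B_{\rm far}\,dy\Big|,\qquad\varphi(y)=\frac{\sqrt{y^2-1}}{(1+y)^3\sqrt{1-y^2/Y^2}}. \tag{15}$$

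Since $\int_1^Y\varphi\le C$, Lemma A.3(a) bounds the contribution of $[3,Y]$ in absolute value by $Ce^{-3(1-C\eta)\tau}$.

On $[1,3]$ the integrand is nonnegative, because far nodes have $y_j\ge\ell>3$. Take $\zeta=\max(\eta,1/\tau)$. The average of $\log\varphi$ over $[1,1+\zeta]$ is at least $\frac12\log\zeta-C$. Jensen's inequality and Lemma A.3(b) give

$$\int_1^{1+\zeta}\varphi\,B_{\rm near}^2B_{\rm far}\,dy\ge c\,\zeta^{3/2}e^{-(1+C\eta)(1+\zeta)\tau-C\eta\tau}\ge c'\,\tau^{-3/2}e^{-(1+C'\eta)\tau}.$$

For large $\tau_1$ and $\kappa$, this is at least twice the bound on the contribution of $[3,Y]$. Substituting in (15) proves (14). ∎

### A.7 THE 320-STEP EXAMPLE

Take $\kappa=4.59\times10^7$ and $K=320$. Take $\Lambda=672$, which bounds the spectrum because Energy windows lie in $[-1,1]^{672}$. The grid $T^-$ has $\sigma_j=j/(320-j)$ for $1\le j\le318$. We show that its product satisfies $-\log F>3>\log20$ on $[1,Y]$.

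*For $y\le y_1$.* Since $\sigma_j\ge1/K$, we have $y_j\le\sigma_j\sqrt{\kappa+K^2}<6783\,\sigma_j$. Also

$$\sum_{j=1}^{318}\frac1{\sigma_j}=320\Big(\sum_{j=1}^{320}\frac1j-1\Big)-\frac1{319}>1710.$$

Thus $2\sum_j1/y_j>1/2$, and (10) gives $-\log F\ge G(1/2)=\sqrt3+\log(2+\sqrt3)>3$.

*For $y_j\le y\le y_{j+1}$.* We have $y_{j+1}/y_j\le\sigma_{j+1}/\sigma_j\le4$. Hence $H(y)\ge y_j/y+y/y_{j+1}\ge1$, and $-\log F\ge4$.

*For $y\ge y_{318}$.* Here $H(y)\ge y_{318}/Y\ge159/\sqrt{159^2+672}>.98$, so $-\log F\ge4H>3$.

Therefore $E(T)\le\beta(T^-)<.05$. ∎
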